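# A Short Proof of Approximate Submodularity for Gaussian Detection with Correlated Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting sensors to detect a known signal in correlated Gaussian noise amounts to maximizing a signal-to-noise ratio (SNR) set function. Coutino, Chepuri and Leus showed that this function is $\epsilon$-submodular, with $\epsilon$ bounded in terms of the condition number $\kappa$ of the noise covariance. Their proof compares the SNR with a modular function by means of the matrix inversion lemma. We prove their theorem in three elementary steps, under the same hypotheses and with at most half the constant. The proof only bounds the values of the SNR. A separate argument shows that diminishing returns never fails by more than $(\kappa-1)/(\kappa+1)$ times the SNR of the full network, and that this factor is best possible.

**Index Terms:** Approximate submodularity, condition number, Gaussian detection, sensor selection.

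## I. Introduction

A sensor network with a limited budget can often use only a few of its measurements to decide whether a signal is present. A common way to choose them is greedy: at each step, add the sensor that raises the SNR the most. The classical analysis of this rule needs submodularity, which says that a sensor contributes less as more sensors are selected. Correlated noise can destroy this property, because one sensor may help to cancel the noise of another. It is therefore natural to ask by how much the property can fail.

Coutino, Chepuri and Leus gave an answer in [1, Theorem 2]. The purpose of this paper is to prove their bound as directly as possible.

### A. Prior Art

The additive notion of approximate submodularity used in [1] comes from Krause, Singh and Guestrin [3]. The proof in [1, Appendix A] starts from a representation of the SNR due to Chepuri and Leus [4]. It replaces one matrix in that representation by a multiple of the identity, which gives a modular function. It then expands the resulting error with the matrix inversion lemma, bounds it through singular values, and cancels the modular terms. We know of no other proof of the bound. Statements and constants are quoted here from the arXiv text [1], and we have not compared them with the journal version [2].

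The SNR has the same form as the $R^2$ objective in regression. For that objective, Das and Kempe [5] obtained multiplicative guarantees for greedy selection through the submodularity ratio, and their approach was extended in [6], [7]. The ratio compares the gain of a set with the sum of the gains of its elements. In contrast, $\epsilon$-submodularity compares two gains of the same element, and the multiplicative version of that comparison can fail completely [7, Example 3.2].

Our tools are standard. The Rayleigh quotient bound in the main proof appears for $R^2$ in [5, Sec. 3.1] and in [8]. The refinement passes to residual covariances, as in [5], and uses a block form of Wielandt's inequality [9, Sec. 7.4]. We derive the latter by averaging over a sign change, a device explained in [10].

### B. Overview and Main Contributions

The main observation is that the constant in [1] is at least twice every value of the SNR. Any nonnegative set function with that property is approximately submodular with that constant, so no cancellation is needed. The contributions are as follows.

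- We prove [1, Theorem 2] in full, with a smaller constant. The proof works from the definition of the SNR and needs no auxiliary set function, inversion identity or monotonicity.
- We find the best constant relative to the SNR of the full network. Unlike the constant in [1], it vanishes for white noise. The main proof does not depend on this result.

### C. Outline and Notation

Section II gives the model and Section III recalls approximate submodularity. Section IV states and discusses the results, and Section V concludes. The proofs are in the appendices.

Bold letters denote real vectors and matrices, and calligraphic letters denote sets. The Euclidean norm is $\|\cdot\|$. For symmetric matrices, $\mathbf X\preceq\mathbf Y$ means that $\mathbf Y-\mathbf X$ is positive semidefinite. The matrix $\boldsymbol\Phi_{\mathcal A}$ consists of the rows of the identity $\mathbf I$ indexed by $\mathcal A$. We write $\mathbf x_{\mathcal A}=\boldsymbol\Phi_{\mathcal A}\mathbf x$, $\mathbf X_{\mathcal A,\mathcal B}=\boldsymbol\Phi_{\mathcal A}\mathbf X\boldsymbol\Phi_{\mathcal B}^T$ and $\mathbf X_{\mathcal A}=\mathbf X_{\mathcal A,\mathcal A}$. The symbol $\mathbf X_{\mathcal A}^{-1}$ means $(\mathbf X_{\mathcal A})^{-1}$.

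## II. Problem Statement

Let $\mathcal V=\{1,\dots,M\}$ index the available sensors. Fix a signal $\boldsymbol\theta\in\mathbb R^M$ and a positive definite noise covariance $\boldsymbol\Sigma$. Denote the extreme eigenvalues of $\boldsymbol\Sigma$ by $\lambda_{\min}$ and $\lambda_{\max}$, and put $\kappa=\lambda_{\max}/\lambda_{\min}$. The sensors in $\mathcal A\subseteq\mathcal V$ are used to test

$$
\mathcal H_0:\ \mathbf y_{\mathcal A}\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_{\mathcal A})
\qquad\text{against}\qquad
\mathcal H_1:\ \mathbf y_{\mathcal A}\sim\mathcal N(\boldsymbol\theta_{\mathcal A},\boldsymbol\Sigma_{\mathcal A}).
$$

The performance of the optimal detector is governed by the SNR

$$
s(\mathcal A)=\boldsymbol\theta_{\mathcal A}^T\boldsymbol\Sigma_{\mathcal A}^{-1}\boldsymbol\theta_{\mathcal A},
\qquad s(\emptyset)=0. \tag{1}
$$

The selection problem is to maximize $s(\mathcal A)$ over sets of a given size $K\ge1$.

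## III. Preliminaries

**Definition 1 ($\epsilon$-Submodularity [3]).** A function $f:2^{\mathcal V}\to\mathbb R$ is $\epsilon$-submodular if

$$
\delta_f(\mathcal A,\mathcal B,v):=f(\mathcal B\cup\{v\})-f(\mathcal B)-f(\mathcal A\cup\{v\})+f(\mathcal A)\le\epsilon \tag{2}
$$

whenever $\mathcal A\subseteq\mathcal B\subset\mathcal V$ and $v\in\mathcal V\setminus\mathcal B$.

The case $\epsilon=0$ is ordinary submodularity. The definition is motivated by the next guarantee, which we use only to interpret the results.

**Theorem 1 (Greedy Guarantee [3], as quoted in [1]).** *Suppose that $f$ is non-decreasing and $\epsilon$-submodular, with $f(\emptyset)=0$. Build $\mathcal G$ from the empty set by adding an element of largest marginal gain $K$ times. Then*

$$
f(\mathcal G)\ge(1-1/e)\max_{|\mathcal A|=K}f(\mathcal A)-K\epsilon. \tag{3}
$$

## IV. Observations with Uncommon Means

### A. $\epsilon$-Submodularity of the SNR

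The following statement contains [1, Theorem 2], whose bound is the right-hand side of (4).

**Theorem 2.** *Write $\boldsymbol\Sigma=a\mathbf I+\mathbf S$, where $a=\beta\lambda_{\min}$ and $\beta\in(0,1)$, and let $C_1=\|\mathbf S^{-1}\boldsymbol\theta\|^2$. Then $s$ is $\epsilon$-submodular with*

$$
\epsilon=2C_1\kappa\lambda_{\max}\le 4C_1\Big(a+\frac{\kappa\lambda_{\max}}{\beta}\Big). \tag{4}
$$

*Proof.* See Appendix A. ∎

The proof shows that every value of $s$ lies in $[0,C_1\kappa\lambda_{\max}]$. This also exposes a limitation of the theorem. If either constant in (4) is inserted into (3), the lower bound is at most zero, for every $K$ and every covariance matrix. An informative guarantee needs a constant smaller than the SNR itself.

### B. Sharp Dependence on the Condition Number

A slightly longer argument gives a constant that is small for nearly white noise.

**Proposition 1 (Monotonicity and Sharp Constant).** *Let $\rho=(\kappa-1)/(\kappa+1)$. The function $s$ is non-decreasing, and for all $\mathcal A\subseteq\mathcal B\subset\mathcal V$ and $v\in\mathcal V\setminus\mathcal B$,*

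$$
|\delta_s(\mathcal A,\mathcal B,v)|\le\rho\,\big[s(\mathcal B\cup\{v\})-s(\mathcal A)\big]. \tag{5}
$$

*In particular, with $C_1$ as in Theorem 2, $s$ is $\epsilon$-submodular with*

$$
\epsilon=\rho\,s(\mathcal V)\le\rho\,C_1\lambda_{\max}. \tag{6}
$$

*Proof.* See Appendix B. ∎

The loss term in (3) is now $K\rho\,s(\mathcal V)$, which vanishes at $\kappa=1$. This is useful only when $K\rho$ is small. In other regimes the multiplicative guarantees of [5], [6] remain the appropriate tool.

### C. When Is the Bound Attained?

Up to scaling, the correlated pair in the example of [1, Sec. IV-E] is extremal. Given $\kappa\ge1$ and $\rho$ as above, take

$$
\boldsymbol\Sigma=\begin{bmatrix}1&-\rho\\-\rho&1\end{bmatrix},
\qquad
\boldsymbol\theta=\begin{bmatrix}1\\1\end{bmatrix}.
$$

The eigenvalues are $1\pm\rho$, so the condition number is $\kappa$. Since $s(\{1\})=s(\{2\})=1$ and $s(\mathcal V)=2/(1-\rho)$,

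$$
\delta_s(\emptyset,\{1\},2)=\frac{2}{1-\rho}-2=\rho\,s(\mathcal V).
$$

Appending independent sensors with unit variance and zero signal changes none of these quantities. Hence the factor $\rho$ in (5), and in $\epsilon=\rho\,s(\mathcal V)$, is best possible for every $\kappa$ and every $M\ge2$.

## V. Conclusions

The approximate submodularity theorem of [1] follows from the nonnegativity of the SNR and a uniform upper bound on it. For the same reason, its constant is too large to give a positive lower bound in (3). Relative to the SNR of the full network, the exact worst-case violation of diminishing returns is $(\kappa-1)/(\kappa+1)$.

## Appendix A. Proof of Theorem 2

The symmetric matrix $\mathbf S=\boldsymbol\Sigma-a\mathbf I$ has its eigenvalues in $(0,\lambda_{\max})$, so

$$
\|\boldsymbol\theta\|^2=\|\mathbf S(\mathbf S^{-1}\boldsymbol\theta)\|^2\le\lambda_{\max}^2C_1 .
$$

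For nonempty $\mathcal T\subseteq\mathcal V$ we have $\boldsymbol\Sigma_{\mathcal T}=\boldsymbol\Phi_{\mathcal T}\boldsymbol\Sigma\boldsymbol\Phi_{\mathcal T}^T\succeq\lambda_{\min}\mathbf I$. Hence, by (1), every $\mathcal T\subseteq\mathcal V$ satisfies

$$
0\le s(\mathcal T)\le\|\boldsymbol\theta\|^2/\lambda_{\min}\le C_1\kappa\lambda_{\max}.
$$

Dropping the two subtracted terms in (2) gives

$$
\delta_s(\mathcal A,\mathcal B,v)\le s(\mathcal B\cup\{v\})+s(\mathcal A)\le2C_1\kappa\lambda_{\max}.
$$

The inequality in (4) holds because $a>0$ and $0<\beta<1$. ∎

## Appendix B. Proof of Proposition 1

**Monotonicity.** Fix a proper subset $\mathcal A$ of $\mathcal V$ and let $\mathcal R=\mathcal V\setminus\mathcal A$. Define the residual covariance and signal, both indexed by $\mathcal R$, as

$$
\mathbf C=\boldsymbol\Sigma_{\mathcal R}-\boldsymbol\Sigma_{\mathcal R,\mathcal A}\boldsymbol\Sigma_{\mathcal A}^{-1}\boldsymbol\Sigma_{\mathcal A,\mathcal R},
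\qquad
\boldsymbol\eta=\boldsymbol\theta_{\mathcal R}-\boldsymbol\Sigma_{\mathcal R,\mathcal A}\boldsymbol\Sigma_{\mathcal A}^{-1}\boldsymbol\theta_{\mathcal A}.
$$

If $\mathcal A=\emptyset$, terms and blocks involving $\mathcal A$ are omitted. For nonempty $\mathcal T\subseteq\mathcal R$, list the indices of $\mathcal A$ first and put

$$
\mathbf L=\begin{bmatrix}\mathbf I&\mathbf 0\\-\boldsymbol\Sigma_{\mathcal T,\mathcal A}\boldsymbol\Sigma_{\mathcal A}^{-1}&\mathbf I\end{bmatrix}.
$$

Direct multiplication gives

$$
\mathbf L\boldsymbol\Sigma_{\mathcal A\cup\mathcal T}\mathbf L^T=\begin{bmatrix}\boldsymbol\Sigma_{\mathcal A}&\mathbf 0\\\mathbf 0&\mathbf C_{\mathcal T}\end{bmatrix},
\qquad
\mathbf L\boldsymbol\theta_{\mathcal A\cup\mathcal T}=\begin{bmatrix}\boldsymbol\theta_{\mathcal A}\\\boldsymbol\eta_{\mathcal T}\end{bmatrix}. \tag{7}
$$

Since $\mathbf L$ is invertible, $\mathbf C_{\mathcal T}$ is positive definite and

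$$
s(\mathcal A\cup\mathcal T)-s(\mathcal A)=\boldsymbol\eta_{\mathcal T}^T\mathbf C_{\mathcal T}^{-1}\boldsymbol\eta_{\mathcal T}\ge0. \tag{8}
$$

Thus $s$ is non-decreasing.

**Approximate submodularity.** Inverting the first identity in (7) for $\mathcal T=\mathcal R$ shows that $\mathbf C^{-1}=(\boldsymbol\Sigma^{-1})_{\mathcal R}$. The eigenvalues of a principal submatrix of a symmetric matrix lie between the extreme eigenvalues of that matrix. Applying this first to $\boldsymbol\Sigma^{-1}$ and then to $\mathbf C$, we find that every $\mathbf C_{\mathcal T}$ has its eigenvalues in $[\lambda_{\min},\lambda_{\max}]$.

If $\mathcal B=\mathcal A$, then $\delta_s(\mathcal A,\mathcal B,v)=0$ and (5) follows from monotonicity. Otherwise let $\mathcal U=\mathcal B\setminus\mathcal A$, $\mathcal T=\mathcal U\cup\{v\}$ and $\mathbf G=\mathbf C_{\mathcal T}$. Let $\mathbf J$ be diagonal, with entries $1$ on $\mathcal U$ and $-1$ at $v$. Then

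$$
\mathbf D:=\tfrac12(\mathbf G+\mathbf J\mathbf G\mathbf J)=\begin{bmatrix}\mathbf C_{\mathcal U}&\mathbf 0\\\mathbf 0&\mathbf C_{\{v\}}\end{bmatrix}.
$$

Applying (8) to $\mathcal T$, $\mathcal U$ and $\{v\}$ yields

$$
\delta_s(\mathcal A,\mathcal B,v)=\boldsymbol\eta_{\mathcal T}^T(\mathbf G^{-1}-\mathbf D^{-1})\boldsymbol\eta_{\mathcal T}. \tag{9}
$$

Both $\mathbf G$ and $\mathbf J\mathbf G\mathbf J$ have their eigenvalues in $[\lambda_{\min},\lambda_{\max}]$, so $\kappa^{-1}\mathbf G\preceq\mathbf J\mathbf G\mathbf J\preceq\kappa\mathbf G$. Averaging with $\mathbf G$ gives the block form of Wielandt's inequality,

$$
\frac{1+\kappa^{-1}}{2}\,\mathbf G\preceq\mathbf D\preceq\frac{1+\kappa}{2}\,\mathbf G .
$$

Inversion reverses the order of positive definite matrices, and therefore

$$
(1-\rho)\mathbf G^{-1}\preceq\mathbf D^{-1}\preceq(1+\rho)\mathbf G^{-1}.
$$

By (9), $|\delta_s(\mathcal A,\mathcal B,v)|\le\rho\,\boldsymbol\eta_{\mathcal T}^T\mathbf G^{-1}\boldsymbol\eta_{\mathcal T}$, and by (8) this is (5).

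By monotonicity, the bracket in (5) is at most $s(\mathcal V)$. Finally, put $\mathbf u=\mathbf S^{-1}\boldsymbol\theta$. The eigenvalues of $\mathbf S\boldsymbol\Sigma^{-1}\mathbf S$ are $(\lambda-a)^2/\lambda\le\lambda_{\max}$, where $\lambda$ runs over those of $\boldsymbol\Sigma$. Hence

$$
s(\mathcal V)=\mathbf u^T\mathbf S\boldsymbol\Sigma^{-1}\mathbf S\mathbf u\le C_1\lambda_{\max},
$$

which proves (6). ∎
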